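# The Minimax Label Complexity of Estimating the Bayes Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many actively requested labels are needed to estimate the best error rate in a hypothesis class, when the class contains a Bayes optimal classifier and unlabeled data are unlimited. For every class of VC dimension $d$, with Bayes error at most $\nu$, accuracy $\varepsilon$ and constant confidence, the answer is
$$\frac{\nu}{\varepsilon^2}+\frac{\nu^2}{\varepsilon^2}\log\min\Big\{d,\frac{\nu}{\varepsilon}\Big\},$$
up to universal constants. We also find the exact dependence on the confidence. By comparison, active learning and passive estimation both require a number of labels that is linear, or nearly linear, in $d$. Checking whether a given classifier is nearly optimal has no dependence on $d$ at all. For an arbitrary class and a fixed marginal distribution, estimation is either impossible at some accuracy or possible with $O(\varepsilon^{-2}\log(1/\varepsilon))$ labels. Both assumptions matter. Under agnostic noise, estimation can require order $d\nu^2/\varepsilon^2$ labels, and some classes need a doubly exponential unlabeled pool for any substantial saving.

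**Keywords:** Active Learning, Bayes Error, Tolerant Testing, Sequential Design, Multilevel Monte Carlo, Minimax Analysis

## 1. Introduction

Before paying for the labels needed to train a classifier, one would like to know how accurate that classifier could be. If the best achievable error rate is too high, the money is better spent on new features. A related question arises after training: is the remaining error caused by noise, or would more labels reduce it?

Both questions can be answered by learning a nearly optimal classifier and measuring its error, but this incurs the very cost one hoped to avoid. We ask how much cheaper the answers can be in the pool-based active model. There, an algorithm sees a supply of unlabeled points and chooses, one at a time, which of them to have labeled.

### 1.1 The Prior Literature on Estimating the Best Error Rate

The question of when a class can be evaluated with fewer labels than it takes to learn it goes back to Goldreich, Goldwasser, and Ron (1998) and Kearns and Ron (2000). Balcan, Blais, Blum, and Yang (2012) brought it to the active model.

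The known positive answers concern particular classes. Blum and Hu (2018) estimate the best error of a union of $d$ intervals with $O(\varepsilon^{-6}\log(1/\varepsilon))$ labels. Backurs, Blum, and Gupta (2020) treat Lipschitz functions on the line. Kong and Valiant (2018) show that order $\sqrt d$ random examples suffice, at fixed accuracy, for a logistic model with isotropic Gaussian covariates.

For a general VC class, the best bounds we know of come from learning first. Even when the class contains a Bayes optimal classifier, learning takes order $d\nu^2/\varepsilon^2$ labels (see Hanneke and Yang, 2015). Whether estimation must also pay for the dimension, and at what rate, has to our knowledge remained open.

Our starting point is an idea that Hanneke and Yang (2015) developed for learning. From unlabeled data alone, they build a partition on whose cells the Bayes classifier is nearly constant. Labels drawn from one cell then act as repeated measurements, and expensive measurements are reserved for a small share of the points. We use this idea to settle the estimation problem in their model.

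### 1.2 Our Contributions

- We give matching upper and lower bounds on the label complexity of estimating the Bayes error, for every VC class, with no logarithmic gap in any parameter.
- We show that the near-optimality of a given classifier can be verified with $O(\nu^2/\varepsilon^2+1/\varepsilon)$ labels, whatever the dimension.
- We prove a dichotomy for arbitrary classes under a fixed marginal distribution.
- We separate benign noise from agnostic noise, showing that the dependence on $d$ can change from logarithmic to linear.
- We show that a doubly exponential amount of unlabeled data, which our method uses, is necessary for some classes.

### 1.3 Outline

Sections 2 and 3 describe the setting. Section 4 states the results and explains the method. Section 5 compares them with passive estimation, and Section 6 relates the techniques to earlier work. Appendix A contains the preliminary lemmas, including the main technical arguments, and Appendix B proves the theorems.

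## 2. Definitions

Let $\mathcal X$ be a measurable space with measurable singletons. A classifier is a measurable map $h:\mathcal X\to\{-1,+1\}$, and $\mathbb C$ is a set of classifiers. Except in Theorem 4, $\mathbb C$ has VC dimension $d$ with $1\le d<\infty$. We make the customary measurability assumptions on $\mathbb C$.

For a distribution $\mathcal P_{XY}$ on $\mathcal X\times\{-1,+1\}$ with marginal $\mathcal P$ on $\mathcal X$, write
$$r(x)=\mathbb E[Y\mid X=x],\qquad \mathrm{er}(h)=\mathbb P(h(X)\ne Y),\qquad \mathrm{opt}=\inf_{h\in\mathbb C}\mathrm{er}(h).$$

The data $(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d. from $\mathcal P_{XY}$. An *active estimator* with budget $n$ sees the whole sequence $X_1,X_2,\dots$ and may randomize. It adaptively requests at most $n$ of the labels $Y_i$ and outputs a number $\hat\nu$. Requesting the same label twice returns the same value.

**Definition 1.** For a set $\mathbb D$ of distributions, $\Lambda_{\mathbb D}(\varepsilon,\delta)$ is the least budget with which some active estimator satisfies $\mathbb P(|\hat\nu-\mathrm{opt}|>\varepsilon)\le\delta$ for every $\mathcal P_{XY}\in\mathbb D$. It is $\infty$ if no budget suffices.

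We write $\mathrm{Log}(x)=\max\{\ln x,1\}$ and $x_+=\max\{x,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 3. Noise Models

We use two models, with the names given to them by Hanneke and Yang (2015). Let $\nu\in[0,1/2]$.

- **Benign noise.** $\mathrm{BE}(\nu)$ consists of the distributions for which $\mathrm{opt}\le\nu$ and some $f^\star\in\mathbb C$ is Bayes optimal, meaning that $f^\star r\ge0$ almost everywhere. Here $\mathrm{opt}$ is the Bayes error $\frac12\mathbb E[1-|r(X)|]$. We write $\mathrm{BE}(\nu;\mathcal P)$ for the members of $\mathrm{BE}(\nu)$ with marginal $\mathcal P$.
- **Agnostic noise.** $\mathrm{AG}(\nu)$ consists of all distributions with $\mathrm{opt}\le\nu$.

Neither model imposes smoothness or a margin condition on $r$.

## 4. Main Results

The proofs of the following theorems are in Appendix B.

**Theorem 2.** *For every class of VC dimension $d$, and all $\nu\in(0,1/2]$, $\varepsilon\in(0,\nu/24]$ and $\delta\in(0,1/24]$,*
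$$\Lambda_{\mathrm{BE}(\nu)}(\varepsilon,\delta)\asymp\frac{\mathrm{Log}(1/\delta)}{\varepsilon^2}\left(\nu+\nu^2\,\mathrm{Log}\Big(\min\Big\{\frac{d}{\mathrm{Log}(1/\delta)},\frac\nu\varepsilon\Big\}\Big)\right).$$

**Theorem 3.** *Let $\nu\in[0,1/2]$ and $\varepsilon,\delta\in(0,1/2]$, and let $h$ be any classifier. There is an active test that requests*
$$\lesssim\Big(\frac{\nu^2}{\varepsilon^2}+\frac1\varepsilon\Big)\mathrm{Log}\frac1\delta$$
*labels and has the following property for every distribution in $\mathrm{BE}(\nu)$. With probability at least $1-\delta$, it accepts if $\mathrm{er}(h)-\mathrm{opt}\le\varepsilon$, and rejects if $\mathrm{er}(h)-\mathrm{opt}\ge2\varepsilon$.*

**Theorem 4.** *Let $\mathbb C$ be any class, possibly of infinite VC dimension, and fix a marginal $\mathcal P$. If $\mathbb C$ is totally bounded in $L_1(\mathcal P)$, then for $\nu,\varepsilon,\delta$ as in Theorem 2,*
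$$\Lambda_{\mathrm{BE}(\nu;\mathcal P)}(\varepsilon,\delta)\lesssim\frac{\mathrm{Log}(1/\delta)}{\varepsilon^2}\Big(\nu+\nu^2\,\mathrm{Log}\frac\nu\varepsilon\Big).$$
*Otherwise, $\Lambda_{\mathrm{BE}(1/2;\mathcal P)}(\varepsilon_0,1/4)=\infty$ for some $\varepsilon_0>0$.*

**Theorem 5.** *For every sufficiently large $d$, there is a class of VC dimension $d$ such that, for all $\nu\in(0,1/2]$ and $\varepsilon\in(0,\nu/24]$,*
$$\Lambda_{\mathrm{AG}(\nu)}(\varepsilon,1/24)\gtrsim \frac{d\nu^2}{\varepsilon^2}.$$

**Theorem 6.** *For every sufficiently large $d$, there is a class of VC dimension $d$ with the following property. Suppose an estimator sees only $X_1,\dots,X_u$, requests at most $d/2$ labels, and is within $1/5$ of $\mathrm{opt}$ with probability at least $3/4$ throughout $\mathrm{BE}(1/2)$. Then $\ln u\gtrsim 2^{d/2}/d$.*

**Comparison to learning.** Take $\nu=1/2$ and constant $\delta$. Active learning then needs order $d/\varepsilon^2$ labels, while estimation needs order $\varepsilon^{-2}\mathrm{Log}(\min\{d,1/\varepsilon\})$. The cost of estimation stops growing once $d$ reaches $1/\varepsilon$. No feature of the class other than $d$ affects it.

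**Comparison to evaluating one classifier.** Measuring the error of a single known classifier already takes order $\nu/\varepsilon^2$ labels. When $\nu\lesssim1/\mathrm{Log}(\min\{d,\nu/\varepsilon\})$, the error of the unknown best classifier can be measured at the same cost. Outside this range it cannot.

**Nonparametric classes.** Antos, Devroye, and Györfi (1999) showed that passive Bayes error estimation has no distribution-free rate. For a fixed marginal, total boundedness characterizes learnability (Benedek and Itai, 1991), at a cost that grows with the metric entropy. By Theorem 4 the same condition characterizes active estimation, but the entropy does not enter the bound.

**The scope of the results.** These are bounds on labels, and we make no claim of computational efficiency. For fixed $\varepsilon$ and $\delta$, our estimator examines $2^{2^{O(d)}}$ unlabeled points in expectation (Appendix B.1). Theorem 6 shows that this cannot be improved in general. In particular, Theorem 2 does not extend to the polynomial-size pools studied by Balcan et al. (2012) and Blum and Hu (2018).

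### 4.1 The Strategy behind Theorems 2 and 3

The partition turns each cell into a coin, which is flipped by requesting the label of a fresh point in that cell. Orient the coin so that $+1$ means disagreement with a reference classifier, and let $\theta$ be its mean. Up to a small partition error, the excess error of the reference classifier is $\mathbb E\theta_+$. Some dimension-free bound follows at once. The sharp bound needs three more components.

First, $\theta_+$ is the probability that the coin's random walk stays positive forever. We approximate this by the probability of reaching height $K$ while staying positive. We then telescope over $K=K_0,2K_0,4K_0,\dots$, using fewer coins at greater heights.

Second, a nearly fair coin would add variance at every height, which would cost an extra logarithmic factor. We therefore insert a sequential test that discards such coins after a constant expected number of rounds. Any one coin then adds appreciable variance at only a bounded number of heights.

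Third, we spend a small part of the budget learning a rough reference classifier. Its accuracy allows a large starting height $K_0$, so that only about $\log d$ heights remain.

The lower bound spreads the coins over logarithmically many noise levels and perturbs all the levels at once. We show that no stopping rule can study more than a bounded number of levels efficiently.

## 5. Comparison to Passive Estimation

Consider distributions on a shattered set of $d$ points, with equally likely labels and class-conditional laws $P_+$ and $P_-$. All of them belong to $\mathrm{BE}(1/2)$, and $\mathrm{opt}=\frac12-\frac14\|P_+-P_-\|_1$.

Passive estimation therefore includes the estimation of $L_1$ distance. This takes order $d/\log d$ samples at small constant accuracy (Valiant and Valiant, 2011). Its minimax squared error is of order $d/(n\log n)$ when $n\gtrsim d/\log d$ and $\log n\lesssim\log d$ (Jiao, Han, and Weissman, 2018).

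For *learning* under $\mathrm{BE}(1/2)$, choosing which labels to see saves only a constant factor. For *estimation*, it reduces a nearly linear dependence on $d$ to at most a logarithmic one.

## 6. Connections to the Prior Literature

**Partitions.** Lemma 7 uses the construction of Hanneke and Yang (2015). They built on the finite approximation theorem of Adams and Nobel (2012) and the repeated queries of Kääriäinen (2006). Part (b) of the lemma uses the nearest-neighbor inequality of Cover and Hart (1967).

**Nested expectations.** Telescoping with decreasing sample sizes is the multilevel Monte Carlo method of Heinrich (2001) and Giles (2008). For a quantity such as $\mathbb E\,|\mathbb E[Y\mid X]|$, its standard analysis gives cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. Giles and Goda (2019) obtain $O(\varepsilon^{-2})$ under margin-type assumptions. For binary $Y$ and no such assumptions, our proofs show that the optimal cost is $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$.

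**Populations of coins.** Lee and Valiant (2021) estimate the fraction of positively biased coins when all biases are bounded away from zero. They use random walks with early stopping, and reduce their lower bound to a single coin. We use both devices, in a problem with no gap in the biases. Wang, Baharav, Han, Jiao, and Tse (2022) study other functionals of such populations.

**Testing and verification.** Theorem 3 is related to PAC verification (Goldwasser, Rothblum, Shafer, and Yehudayoff, 2021), but involves no prover. Theorem 5 combines the standard use of dual distance in testing lower bounds with a random-walk simulation of weakly biased coins, as in Ben-David and Blais (2020). Theorem 6 adapts the dictator argument of Balcan et al. (2012) to large pools.

## 7. Conclusions

Under benign noise and with unlimited unlabeled data, the label complexity of estimating the best error rate is determined by the VC dimension, and grows at most logarithmically with it. Theorems 5 and 6 show that finer properties of the class must matter under agnostic noise, and for pools of polynomial size. Identifying those properties remains open.

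## Appendix A. Preliminary Lemmas

Besides elementary concentration and martingale inequalities, we use three standard facts. In them, $c$ is a universal constant.

- **(F1)** Draw at least $\frac c\tau(d\,\mathrm{Log}\frac1\tau+\mathrm{Log}\frac1\delta)$ i.i.d. points from $\mathcal P$. With probability at least $1-\delta$, any $f,g\in\mathbb C$ that agree on these points satisfy $\mathcal P(f\ne g)\le\tau$ (Hanneke and Yang, 2015, Appendix A.1).
- **(F2)** With probability at least $1-\delta$, an empirical risk minimizer $h$ on $n$ i.i.d. labeled examples satisfies $\mathrm{er}(h)-\mathrm{opt}\le c\sqrt{(d+\mathrm{Log}(1/\delta))/n}$ (Anthony and Bartlett, 1999).
- **(F3)** The two error probabilities of any test between laws $\mathbb P_0$ and $\mathbb P_1$ sum to at least $\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$ (Tsybakov, 2009, Chapter 2).

### A.1 From Cells to Coins

A *coin source* supplies independent coins, each with a hidden bias $\theta\in[-1,1]$ drawn from a common law. Given $\theta$, the flips of a coin are i.i.d. in $\{-1,+1\}$ with mean $\theta$. For a source, write
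$$\mu=\mathbb E\theta_+,\qquad q=\mathbb E\frac{1+\theta}2.$$

Let $H$ be a finite set of classifiers, and let $J$ be the partition of $\mathcal X$ according to the values of all members of $H$. For a cell $A$ of positive mass, put $r_A=\mathbb E[Y\mid X\in A]$. Define
$$\nu_J=\sum_{A\in J}\mathcal P(A)\frac{1-|r_A|}2.$$

We obtain a coin source from unused data as follows. To draw a coin, take the next unlabeled point and let $A$ be its cell. Choose a reference sign $s$ in one of two ways:

- **(a)** $s$ is the value on $A$ of a fixed $h\in H$;
- **(b)** $s$ is the requested label of the next point that falls in $A$.

To flip the coin, scan forward to the next point in $A$, request its label $Y$, and return $-sY$. Every scan ends almost surely, and the data after it are again i.i.d. So this is a coin source with $\theta=-sr_A$.

**Lemma 7.** *Suppose $\mathcal P_{XY}\in\mathrm{BE}(\nu)$ and some $g\in H$ has $\mathcal P(g\neq f^\star)\le\tau$. Then*
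$$\mathrm{opt}\le\nu_J\le\mathrm{opt}+\tau,\qquad \mathbb E[1-|\theta|]=2\nu_J,\qquad \nu_J=q-\mu.$$
*In case (a), $\mu=\mathrm{er}(h)-\nu_J$. In case (b), $\mu\le\nu_J$.*

**Proof.** The number $\nu_J$ is the least error of a classifier that is constant on cells. It therefore lies between the Bayes error and $\mathrm{er}(g)\le\mathrm{opt}+\tau$. The two identities follow from $|\theta|=|r_A|$ and $\frac{1+\theta}2-\theta_+=\frac{1-|\theta|}2$. In case (a), $q=\mathrm{er}(h)$. In case (b), $q=\sum_A\mathcal P(A)(1-r_A^2)/2\le2\nu_J$. ∎

By (F1), a suitable $H$ can be found without labels: keep one member of $\mathbb C$ for each classification that $\mathbb C$ induces on an unlabeled sample.

### A.2 Three Experiments on One Coin

Fix integers $K,M\ge1$. Each experiment below uses fresh flips, and $S_t$ denotes the sum of its first $t$ flips.

> **Vote$(K)$.** Flip until $|S_t|=K$. Return 1 if $S_t=K$, and 0 otherwise.
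>
> **Escape$(K)$.** Flip until the first $t\ge1$ with $S_t=K$ or $S_t\le0$. Return 1 if $S_t=K$, and 0 otherwise.
>
> **Test$(K)$.** Run Vote$(K)$ up to $M$ times. Return 0 as soon as more than a quarter of the votes so far have returned 0. Return 1 if this never happens.

For a coin of bias $\theta$, let $v_K$, $a_K$ and $b_K$ be the respective probabilities of returning 1. Put
$$\rho=\frac{1-|\theta|}{1+|\theta|}\le\min\{1-|\theta|,\ e^{-2|\theta|}\}.$$

**Lemma 8.** *Let $K\ge2$, $y=K\theta$ and $\omega=\min\{1,1/|y|\}$.*

1. *Vote$(K)$ uses at most $K^2\omega$ flips in expectation.*
2. *We have $\theta_+\le a_K\le\theta_++\rho/K$ and $a_{2K}=a_Kv_K$. Escape$(K)$ uses at most $K$ flips in expectation, and at most $2$ if $\theta\le-1/2$.*
3. *If $y\le1/3$, then $b_K\le144\rho/M$, and Test$(K)$ runs at most $73$ votes in expectation.*
4. *If $\theta>0$, then $1-v_K\le\rho e^{-y}$ and $1-b_K\le4\rho e^{-y}$.*
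5. *We have $|a_Kb_K-\theta_+|\le2\rho/K$.*

**Proof.** The cases $\theta=\pm1$ are immediate, so assume $|\theta|<1$.

(1) The gambler's ruin formula gives $v_K=1/(1+\rho^K)$ for $\theta\ge0$, and $v_K=\rho^K/(1+\rho^K)$ for $\theta\le0$. Hence
$$|2v_K-1|=\tanh(K\,\mathrm{artanh}\,|\theta|)\le\min\{1,|y|\}.\tag{1}$$
By Wald's identity the expected length is $K(2v_K-1)/\theta\le K^2\omega$. At $\theta=0$ it equals $K^2$.

(2) Condition on the first flip and apply the gambler's ruin formula. For every $k\ge1$ this gives
$$a_k(\theta)=\theta_++g_k,\qquad g_k=\frac{\rho^k}{(1+\rho)(1+\rho+\dots+\rho^{k-1})}\le\frac\rho k.$$
A walk at height $K$ reaches $2K$ before $0$ with probability $v_K$, so $a_{2K}=a_Kv_K$.

Escape$(K)$ visits a site $k\in\{1,\dots,K-1\}$ with probability $a_k(\theta)$. From that site, it terminates without returning there with probability
$$a_{K-k}(\theta)+a_k(-\theta)\ge\theta_++g_k=a_k(\theta).$$
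Each such site is therefore visited at most once in expectation, and the expected length is at most $1+(K-1)=K$. The final position is at least $-1$, so for $\theta<0$ Wald's identity also bounds the expected length by $1/|\theta|$.

(3) By (1), $v_K\le2/3$. Hoeffding's inequality shows that the test survives $t$ votes with probability at most $e^{-t/72}$. Summing over $t\ge0$ gives at most $73$. Chebyshev's inequality gives $b_K\le Mv_K/(M/12)^2=144v_K/M$. Finally, $v_K\le\rho$. This is clear for $\theta\le0$, and otherwise $\theta\le1/6$, so $\rho\ge5/7$.

(4) We have $1-v_K\le\rho\cdot\rho^{K-1}\le\rho e^{-y}$. The running fraction of votes that return 0 is a nonnegative reverse martingale with mean $1-v_K$. By Doob's maximal inequality, the probability that it ever exceeds $1/4$ is at most $4(1-v_K)$.

(5) Part 2 gives $a_Kb_K-\theta_+\le\rho/K$. The other direction matters only for $\theta>0$, where $\theta-a_Kb_K\le\theta(1-b_K)\le4\rho ye^{-y}/K\le2\rho/K$. ∎

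### A.3 Estimating the Mean Positive Part

**Lemma 9.** *Let $0<\varepsilon\le\Delta\le\nu\le1$. There is a procedure, depending only on $(\varepsilon,\Delta,\nu)$, with the following property. For every source with $\mathbb E[1-|\theta|]\le2\nu$, its output $\hat\mu$ and its number of flips $F$ satisfy*
$$\mathbb E(\hat\mu-\mu)^2\le\frac{\varepsilon^2}{100}\Big(1+\frac\mu\Delta\Big),\qquad \mathbb EF\lesssim\frac{\Delta+\nu(\nu+\mu)\,\mathrm{Log}(\Delta/\varepsilon)}{\varepsilon^2}.$$
*Every coin it draws is flipped at least once.*

**Proof.** Let $c_1\ge360^2$ be a universal constant, fixed below. Set
$$K_0=\lceil2\nu/\Delta\rceil,\qquad K_j=2^jK_0,\qquad M=\lceil\log_2(60\Delta/\varepsilon)\rceil,\qquad N=c_1\nu/\varepsilon^2.$$
Then $2\le K_0\le3\nu/\Delta$ and $120\nu/\varepsilon\le K_M\le360\nu/\varepsilon$. In particular $N\ge K_M^2$, so rounding up the sample sizes below costs at most a factor of 2. All tests use this value of $M$.

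> **Algorithm 1.** Each trial draws one new coin and runs all its experiments on that coin.
>
> 1. A *base trial* runs Escape$(K_0)$. If the result is 0, it returns $Z=0$. Otherwise it returns $Z=\mathrm{Test}(K_0)$.
> 2. A *level-$j$ trial*, for $0\le j<M$, computes
> $$B_j=\mathrm{Vote}(K_j)\cdot\mathrm{Test}(2K_j)-\mathrm{Test}(K_j).$$
> If $B_j=0$, it returns $D_j=0$. Otherwise it returns $D_j=B_j\bar A_j$, where $\bar A_j$ is the average of $K_j$ runs of Escape$(K_j)$.
> 3. Average $\lceil N/K_0\rceil$ base trials. For each $j$, average $\lceil N/K_j^2\rceil$ level-$j$ trials. Return the sum $\hat\mu$ of these $M+1$ averages.

Write $y_j=K_j\theta$ and $\omega_j=\min\{1,1/|y_j|\}$, and note that $\mathbb E\rho\le2\nu$.

*Bias.* By Lemma 8(2), with $K=K_j$,
$$\mathbb E[D_j\mid\theta]=a_K(v_Kb_{2K}-b_K)=a_{2K}b_{2K}-a_Kb_K.$$
The sum telescopes to $\mathbb E\hat\mu=\mathbb E[a_{K_M}b_{K_M}]$. By Lemma 8(5), $|\mathbb E\hat\mu-\mu|\le4\nu/K_M\le\varepsilon/30$.

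*Variance.* We have $\mathbb EZ^2\le\mu+2\nu/K_0\le\mu+\Delta$. So the base average has variance at most $3\varepsilon^2(1+\mu/\Delta)/c_1$.

If $B_j\ne0$, then at least one of its two tests returned 1, and at least one of its three experiments returned 0. Lemma 8(3,4) therefore gives
$$\mathbb P(B_j\ne0\mid\theta)\le\begin{cases}288\rho/M,&y_j\le1/6,\\ 9\rho e^{-y_j},&y_j>1/6.\end{cases}\tag{2}$$
Also,
$$\mathbb E[\bar A_j^2\mid\theta]\le a_{K_j}^2+\frac{a_{K_j}}{K_j}\le\frac{2(1+(y_j)_+)^2}{K_j^2}.$$
Since the $y_j$ form a geometric sequence with ratio 2,
$$\sum_{j<M}K_j^2\,\mathbb E[D_j^2\mid\theta]\lesssim\rho\Big(1+\sum_{j:\,y_j>1/6}(1+y_j)^2e^{-y_j}\Big)\lesssim\rho.$$
The variances of the level averages thus sum to $\lesssim\nu/N=\varepsilon^2/c_1$. The averages are independent, so a large enough $c_1$ gives the stated mean squared error.

*Cost.* Condition on $\theta$. By Wald's identity, the expected length of a test is its expected number of votes times the expected length of a vote. Computing $\bar A_j$ takes at most $K_j^2$ flips in expectation, and by (2) it is done with probability $\lesssim\rho$. So the expected length $C_j$ of a level-$j$ trial satisfies
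$$\frac{C_j}{K_j^2}\lesssim\omega_j\big(1+M\,\mathbf 1[y_j>1/6]\big)+\rho.$$
We always have $\sum_{j:\,y_j>1/6}\omega_j\lesssim1$ and $\sum_j\omega_j\le M$. If $\theta\le-1/2$, then $\sum_j\omega_j\le4/K_0$. Hence
$$\sum_{j<M}\frac{C_j}{K_j^2}\lesssim\frac1{K_0}+M\big(\mathbf 1[\theta>-1/2]+\rho\big).\tag{3}$$

The expected length of a base trial is at most
$$2+K_0\mathbf 1[\theta>-1/2]+\frac{(y_0)_++\rho}{K_0}\,MK_0^2\omega_0.$$
Since $(y_0)_+\omega_0\le\mathbf 1[\theta>0]$, this is $\lesssim K_0$ times the right side of (3).

Markov's inequality gives
$$\mathbb P(\theta>-1/2)\le\mathbb P(|\theta|<1/2)+\mathbb P(\theta\ge1/2)\le4\nu+2\mu.$$
Therefore $\mathbb EF\lesssim N/K_0+NM(\nu+\mu)$, which is the stated bound. ∎

### A.4 An Information Bound for One Coin

Let $\beta>0$, and let $\Gamma\subset\{2^{-1},2^{-2},\dots\}$ be a set of $L\ge1$ numbers, each at least $2\beta$. A coin of *type* $\lambda$ has bias $\pm\tanh\lambda$, with a uniformly random sign. Define two priors on the bias.

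- $\pi_0$ gives mass $1/2$ to the fair coin, and mass $1/(2L)$ to each type $\lambda\in\Gamma$.
- $\pi_1$ is obtained from $\pi_0$ by moving mass $\beta/(2L\lambda)$ from the fair coin to type $\lambda$, for each $\lambda\in\Gamma$.

Then $1/2\le d\pi_1/d\pi_0\le3/2$. Since $\tanh\lambda\ge2\lambda/3$ on $\Gamma$,
$$\mathbb E_{\pi_1}|\theta|-\mathbb E_{\pi_0}|\theta|\ge\beta/3.\tag{4}$$

Consider a string of $t$ flips with sum $S_t$. Its likelihood under type $\lambda$, relative to the fair coin, is
$$Q_\lambda(t)=\frac{\cosh(\lambda S_t)}{(\cosh\lambda)^t}.$$
Its relative likelihoods $p_0(t)$ and $p_1(t)$ under the two priors satisfy
$$p_0=\sum_{\lambda\in\Gamma}\frac{1+Q_\lambda}{2L},\qquad p_1-p_0=\sum_{\lambda\in\Gamma}\frac{\beta(Q_\lambda-1)}{2L\lambda}.$$
Let $\mathbb E_0$ denote expectation for a coin drawn from $\pi_0$, and $\mathbb E_*$ and $\mathbb P_*$ expectation and probability for the fair coin.

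**Lemma 10.** *For every bounded stopping time $T$ of the flip sequence,*
$$\mathbb E_0\ln\frac{p_0(T)}{p_1(T)}\le\frac{45\beta^2}{L}\,\mathbb E_0T.$$

**Proof.** Put $w=p_1(T)/p_0(T)-1$. Then $|w|\le1/2$ and $\mathbb E_0w=0$. Since $-\ln(1+w)\le-w+w^2$, the left side is at most $\mathbb E_0w^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E_0w^2=\mathbb E_*\frac{(p_1(T)-p_0(T))^2}{p_0(T)}\le\frac{\beta^2}{2L}\sum_{\lambda\in\Gamma}\frac1{\lambda^2}\,\mathbb E_*\frac{(Q_\lambda(T)-1)^2}{1+Q_\lambda(T)}.\tag{5}$$

Let $R=\max\{T,\max_{t\le T}S_t^2\}$. Doob's $L_2$ inequality and $\mathbb E_*S_T^2=\mathbb E_*T$ give $\mathbb E_*R\le5\,\mathbb E_*T$.

Fix $\lambda$. On the event $\{R<\lambda^{-2}\}$ we have
$$1-\lambda^2T/2\le Q_\lambda(T)\le1+\lambda^2S_T^2,$$
so $|Q_\lambda(T)-1|\le\lambda^2R$.

The complementary event is $\{\sigma\le T\}$, where $\sigma$ is the first $t$ with $\max\{t,S_t^2\}\ge\lambda^{-2}$. Since $1/\lambda$ is an integer, $|S_\sigma|\le1/\lambda$, and so $Q_\lambda(\sigma)\le\cosh1<2$. Under the fair coin, $Q_\lambda$ is a martingale. Hence
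$$\mathbb E_*\big[(1+Q_\lambda(T))\mathbf 1[\sigma\le T]\big]=\mathbb E_*\big[(1+Q_\lambda(\sigma))\mathbf 1[\sigma\le T]\big]\le3\,\mathbb P_*(R\ge\lambda^{-2}).$$

On this second event we use $(Q-1)^2/(1+Q)\le1+Q$. The last expectation in (5) is then at most $3\,\mathbb E_*\min\{\lambda^4R^2,1\}$. Summing two geometric series gives
$$\sum_{\lambda\in\Gamma}\min\{\lambda^2R^2,\lambda^{-2}\}\le3R.$$
So (5) is at most $\frac{45\beta^2}{2L}\mathbb E_*T$. Finally, $\mathbb E_*T\le2\,\mathbb E_0T$, because $\pi_0$ gives the fair coin mass $1/2$. ∎

## Appendix B. Proofs for Results in Section 4

Throughout, $\ell=\mathrm{Log}(1/\delta)$.

### B.1 The Upper Bound in Theorem 2

Use (F1) with $\tau=\varepsilon/4$ to construct $H$ from unlabeled data. Request $\lceil\nu\ell/\varepsilon^2\rceil$ labels of fresh points, compute an empirical risk minimizer $h$, and add $h$ to $H$. By (F1) and (F2), with probability at least $1-\delta/2$, the hypothesis of Lemma 7 holds and
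$$\mathrm{er}(h)-\mathrm{opt}\le\Delta_0:=c_2\,\varepsilon\sqrt{(1+d/\ell)/\nu},$$
where $c_2\ge1$ is universal. Condition on an outcome of this stage for which both hold.

Use source (a) if $\Delta_0\le2\nu$, and source (b) otherwise. Put $\Delta=\min\{\Delta_0,2\nu\}$. In both cases Lemma 7 gives $\nu_J\le2\nu$, $\mu\le\Delta$ and $q\le4\nu$.

One *round* has three steps.

1. Compute $\hat\mu$ by Lemma 9 with parameters $(\varepsilon/4,\Delta,2\nu)$. By Markov's inequality, $|\hat\mu-\mu|\le\varepsilon/4$ with probability at least $0.98$.
2. Flip each of $\lceil3200\nu/\varepsilon^2\rceil$ new coins once, and let $\hat q$ be the fraction of outcomes $+1$. By Chebyshev's inequality, $|\hat q-q|\le\varepsilon/4$ with probability at least $0.98$.
3. Return $\hat q-\hat\mu$.

When both estimates are accurate, Lemma 7 shows that the result is within $3\varepsilon/4$ of $\mathrm{opt}$.

Each coin costs at most one label beyond its flips. So the expected number of labels in a round is at most some
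$$n_1\lesssim\frac{\nu+\nu^2\,\mathrm{Log}(\Delta/\varepsilon)}{\varepsilon^2}.$$
Abort a round, returning 0, if it is about to exceed $10n_1$ labels. Each round is then accurate with probability at least $0.86$. The median of $O(\ell)$ independent rounds is accurate with probability at least $1-\delta/2$.

It remains to simplify $n_1$. By the definition of $\Delta$,
$$\mathrm{Log}(\Delta/\varepsilon)\lesssim\mathrm{Log}(\min\{d/\ell,\nu/\varepsilon\})+\mathrm{Log}(1/\nu),$$
and $\nu^2\,\mathrm{Log}(1/\nu)\lesssim\nu$. This proves the upper bound. ∎

*Unlabeled data.* For fixed $\varepsilon$ and $\delta$, (F1) uses $O(d)$ points. Sauer's lemma then gives $|H|\le2^{O(d)}$, and $|J|\le2^{|H|}$. A scan for a point in $A$ has expected length $1/\mathcal P(A)$, and the mean of this quantity over a random cell is at most $|J|$. With budget $n$, the scans therefore examine $O(n^2|J|)=2^{2^{O(d)}}$ points in expectation.

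### B.2 The Lower Bound in Theorem 2

*The first term.* Put all the mass on one point, and let its label disagree with a fixed member of $\mathbb C$ with probability either $\nu-3\varepsilon$ or $\nu$. Both distributions are in $\mathrm{BE}(\nu)$, and an accurate estimator distinguishes them. The divergence per label is at most $9\varepsilon^2/(\nu(1-\nu))\le18\varepsilon^2/\nu$. By (F3), the budget satisfies $n\gtrsim\nu\ell/\varepsilon^2$.

This proves the lower bound whenever $\min\{d/\ell,\nu/\varepsilon\}$ is below a universal constant. We may therefore assume that this minimum is large.

*The second term.* Let $m=d-1$, and let $x_0,\dots,x_m$ be shattered by $\mathbb C$. Give $x_0$ mass $1-2\nu$ and the deterministic label $+1$. Give each other $x_i$ mass $2\nu/m$, and set $r(x_i)=\theta_i$. By shattering, every such distribution is in $\mathrm{BE}(\nu)$, and
$$\mathrm{opt}=\nu\Big(1-\frac1m\sum_{i=1}^m|\theta_i|\Big).$$

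In Appendix A.4, take $\beta=15\varepsilon/\nu$, and let $\Gamma$ consist of all powers of 2 in the interval
$$\Big[\,2\beta,\ \min\Big\{\frac12,\ \frac\varepsilon\nu\sqrt{\frac m\ell}\Big\}\Big].$$
The ratio of the endpoints is $\min\{\nu/(60\varepsilon),\sqrt{m/\ell}/30\}$. Hence $L\gtrsim\mathrm{Log}(\min\{d/\ell,\nu/\varepsilon\})$.

Under hypothesis $k\in\{0,1\}$, draw the $\theta_i$ independently from $\pi_k$. By (4), the two means of $\mathrm{opt}$ differ by at least $5\varepsilon$. By Hoeffding's inequality and the upper endpoint of the interval, $\mathrm{opt}$ is within $\varepsilon$ of its mean except with probability $2e^{-2\ell}\le\delta$.

An accurate estimator thus yields a test whose two error probabilities are each at most $2\delta$. Let $\mathbb P_k$ be the joint law, under hypothesis $k$, of the unlabeled sequence, the estimator's random bits, and the answers it receives. By (F3),
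$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\ln\frac1{8\delta}\ge\frac\ell3.$$

The unlabeled sequence and the random bits are independent of the $\theta_i$. Each new label requested at $x_i$ may be read from an infinite tape of flips of coin $i$. Let $T_i$ be the number of entries read from this tape, so that $\sum_iT_i\le n$. Since the priors are product measures,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\sum_{i=1}^m\mathbb E_0\ln\frac{p_0^{(i)}(T_i)}{p_1^{(i)}(T_i)},$$
where the superscript indicates the tape.

Fix $i$, and condition on the unlabeled sequence, the random bits and all other tapes. Tape $i$ still has the law of a coin drawn from $\pi_0$, and $T_i$ is a bounded stopping time for it. Applying Lemma 10 to each term gives
$$\frac\ell3\le\frac{45\beta^2n}{L}.$$
Hence $n\gtrsim\ell L\nu^2/\varepsilon^2$. ∎

### B.3 Proof of Theorem 3

Construct $H$ by (F1), with $\tau=\varepsilon/4$ and failure probability $\delta/2$. Add $h$ to it and use source (a). By Lemma 7, $\mu\le\varepsilon$ when the test should accept, and $\mu\ge7\varepsilon/4$ when it should reject.

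Run Lemma 9 with parameters $(\varepsilon/4,\varepsilon,\nu+\varepsilon)$. If $\mu\le\varepsilon$, its expected cost is at most some $n_1\lesssim1/\varepsilon+\nu^2/\varepsilon^2$. Stop the run after $10n_1$ labels. Accept exactly when it has finished and $\hat\mu\le11\varepsilon/8$.

If $\mu\le\varepsilon$, Markov's inequality bounds the probability of rejection by $0.1+0.01$. If $\mu\ge7\varepsilon/4$, acceptance requires the untruncated run to have $|\hat\mu-\mu|\ge\mu/5$. This has probability at most
$$\frac{25}{\mu^2}\cdot\frac{\varepsilon^2}{1600}\Big(1+\frac\mu\varepsilon\Big)<0.02.$$
A majority vote over $O(\ell)$ independent runs completes the proof. ∎

### B.4 Proof of Theorem 4

If $\mathbb C$ is totally bounded, take a finite set $H$ such that every member of $\mathbb C$ disagrees with some member of $H$ on mass at most $\varepsilon/4$. Then follow Appendix B.1, using source (b) and $\Delta=2\nu$.

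Otherwise, $\mathbb C$ contains a sequence $h_j$ whose pairwise distances are bounded away from zero. Pass to a subsequence that converges weakly in $L_2(\mathcal P)$ to some $g$, with $|g|\le1$. If $|g|=1$ almost everywhere, then the norms converge as well. The convergence would then be strong, contradicting the separation. So
$$\kappa:=\tfrac12\,\mathbb E[1-|g(X)|]>0.$$

Consider the regression functions
$$r_j=h_j,\qquad r_j'=\frac{g}{1+|g|}\big(1+h_j\,\mathrm{sign}(g)\big).$$
Both take values in $[-1,1]$, and $h_j$ is Bayes optimal for both. Both sequences converge weakly to $g$. The Bayes error is $0$ under $r_j$. Under $r_j'$ it tends to $\kappa$, because $\mathbb E|r_j'(X)|\to\mathbb E|g(X)|$.

Fix an estimator with finite budget $n$. We may assume it requests exactly $n$ distinct labels. For an answer string $y$ and a sequence $i$ of $n$ distinct indices, let $\phi_{i,y}$ be the conditional probability, given the unlabeled data, that the estimator requests $i$ and outputs $\hat\nu\le\kappa/2$ when it is fed the answers $y$. Under a regression function $r$,
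$$\mathbb P(\hat\nu\le\kappa/2)=\sum_{y}\sum_i\mathbb E\Big[\phi_{i,y}\prod_{t=1}^n\frac{1+y_t\,r(X_{i_t})}2\Big].$$

Each term is continuous under weak convergence of $r$ with $|r|\le1$. To see this, condition on $X_{i_1},\dots,X_{i_n}$, and approximate the conditional expectation of $\phi_{i,y}$ in $L_1(\mathcal P^n)$ by linear combinations of indicators of product sets.

Since $\sum_{y,i}\mathbb E\phi_{i,y}\le2^n$, dominated convergence applies to the whole sum. So the probability has the same limit along $r_j$ and along $r_j'$. But accuracy $\varepsilon_0=\kappa/4$ with confidence $3/4$ would make it at least $3/4$ along $r_j$, and eventually at most $1/4$ along $r_j'$. This is a contradiction. ∎

### B.5 Proof of Theorem 5

Let $m=2d$. The binary entropy of $1/10$ is less than $1/2$. So for large $d$, the Gilbert–Varshamov bound gives a binary linear code of length $m$ and dimension $d$ whose dual has minimum distance greater than $m/10$. Any set of at most $m/10$ coordinates of a uniformly random codeword is then uniformly distributed.

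Let $\mathcal X=\{0,1,\dots,m\}$. Let $\mathbb C$ consist of the codewords, written as signs and extended by $+1$ at the point $0$. Its VC dimension is $d$.

Put $t=11\varepsilon/\nu$. For $z\in\{-1,+1\}^m$, give each $i\ge1$ mass $2\nu/m$ and set $r(i)=tz_i$. Give the point $0$ the remaining mass and the label $+1$. With $\mathrm{dist}$ denoting Hamming distance to the code,
$$\mathrm{opt}=\nu(1-t)+2\nu t\,\frac{\mathrm{dist}(z)}m.$$
This is at most $\nu$, since the average distance from $z$ to a codeword is $m/2$.

Compare a uniformly random codeword $z$ with a uniformly random string $z$. By counting, for large $d$ the latter has $\mathrm{dist}(z)\ge m/10$ with probability at least $0.99$. In that case $\mathrm{opt}$ exceeds its value for a codeword by more than $2\varepsilon$. The two output laws of an accurate estimator must therefore be at total variation distance at least $0.9$.

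On the other hand, a procedure that adaptively inspects at most $m/10$ bits of $z$ has the same output law in both cases. So the budget satisfies $n>m/10$. This proves the theorem when $t>10^{-3}$.

For $t\le10^{-3}$, put $K=\lfloor1/(1000t)\rfloor$. We simulate the estimator while inspecting few bits of $z$. For each coin $i$, first generate the initial segment of its tape, up to the end of Vote$(K)$, as follows.

- By (1), the sign of the segment's endpoint has mean $\alpha z_i$, where $\alpha\le Kt\le10^{-3}$ is known. Generate this sign by inspecting and copying $z_i$ with probability $\alpha$, and by a fair toss otherwise.
- Generate the segment conditionally on its endpoint. A segment of length $T$ ending at $\pm K$ has probability $\big(\frac{1-t^2}4\big)^{(T-K)/2}\big(\frac{1\pm tz_i}2\big)^K$. So this conditional law does not depend on $z_i$.

If the estimator reads beyond the segment, inspect $z_i$ and generate further flips directly.

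Call a segment *short* if its length is at most $K^2/4000$. The drift over that many flips is at most $K/2$. By Kolmogorov's inequality, a segment is therefore short with probability at most $10^{-3}$. The estimator can exhaust at most $4000n/K^2$ segments that are not short.

Suppose $n\le K^2m/(4\cdot10^6)$. Then the expected number of inspected bits is at most $3m/1000$, so more than $m/10$ are inspected with probability at most $0.03$. The two output laws are then within $0.06$ in total variation, a contradiction. Hence $n\gtrsim K^2m\gtrsim d\nu^2/\varepsilon^2$. ∎

### B.6 Proof of Theorem 6

Let $m=2^d$, and let $\mathcal X=\{-1,+1\}^m$ with the uniform marginal. Let $\mathbb C$ consist of the $m$ coordinate functions. Its VC dimension is $d$.

Compare two cases, both within $\mathrm{BE}(1/2)$. In the first, the labels are fair coin tosses, so $\mathrm{opt}=1/2$. In the second, the labels are given by one uniformly chosen coordinate, so $\mathrm{opt}=0$. The estimator's two output laws must be at total variation distance at least $1/2$.

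Put $n=\lfloor d/2\rfloor$. We may assume that $u\ge n$ and that exactly $n$ distinct labels are requested. Call the pool *balanced* if, for every $n$ of its points and every sign pattern on them, at least $\frac34m2^{-n}$ coordinates realize that pattern. By a Chernoff bound and a union bound, the pool is unbalanced with probability at most
$$(2u)^n\exp(-2^{d/2}/32).$$

Fix a balanced pool and the estimator's random bits. Every answer string has probability $2^{-n}$ in the first case, and at least $\frac342^{-n}$ in the second. So the conditional total variation distance is at most $1/4$.

The pool must therefore be unbalanced with probability at least $1/4$. This gives $n\ln(2u)\ge2^{d/2}/32-\ln4$, which proves the theorem. ∎
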